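# Brownian Motion on Convex Hypersurfaces: Failure of Strong Convergence of the Geometric Euler–Maruyama Scheme below $C^{1,1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusions on an embedded manifold are commonly simulated by projecting Euclidean noise onto the tangent space. Zhan and Sugiyama proved that the resulting geometric Euler–Maruyama (GEM) scheme has strong order $1/2$ when the manifold has positive reach and its second fundamental form has bounded derivative. We determine how far this regularity can be lowered. In dimension $m\ge4$, for any $\alpha<1$ and $q<2$, we construct smooth convex hypersurfaces, arbitrarily close to the round sphere in $C^{1,\alpha}\cap W^{2,q}$, over which no method using the Brownian increments converges uniformly. On their limit, the projected equation for Brownian motion has no strong solution. The same happens on convex surfaces in $\mathbb R^3$, with smaller exponents. Both thresholds are sharp for $m\ge 4$: a $C^{1,1}$ bound gives order $1/2$, and a $W^{2,2}$ bound gives a logarithmic rate from a stationary start.

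## 1 Introduction

Sampling algorithms and diffusion models on a submanifold $\mathcal M\subset\mathbb R^n$ require the simulation of a stochastic differential equation (SDE)

$$dX_t=V(X_t)\,dt+P(X_t)\circ dW_t,\qquad t\in[0,T].\tag{1}$$

Here $V$ is a tangent vector field, $P(x)$ is the orthogonal projection onto $T_x\mathcal M$, and $W$ is a Brownian motion in $\mathbb R^n$. For $V=0$, the solution is Brownian motion on $\mathcal M$ (Hsu, 2002). With $h=T/N$, $t_k=kh$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$, the GEM scheme is

$$X^h_{k+1}=\exp_{X^h_k}\big(hV(X^h_k)+P(X^h_k)\Delta W_k\big),\qquad X_0^h=X_0.\tag{2}$$

Zhan and Sugiyama (2026) showed that $\mathbb E\max_k|X^h_k-X_{t_k}|^p\lesssim h^{p/2}$ for $V\in C^1_b$. They assume a uniform tubular neighborhood and bounds on the second fundamental form $\mathrm{II}$ and on $\nabla\mathrm{II}$, which amounts to controlling three derivatives of the embedding. They also ask about replacing these assumptions by intrinsic ones.

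Convex hypersurfaces near the sphere are a natural test. They satisfy the Bakry–Émery condition uniformly, and their embeddings are uniformly bi-Lipschitz. Moreover, the Itô drift of (1) points inward, so it can only bring two solutions closer. One might therefore expect strong convergence to be uniform over this class. We show that it is not.

**Our results.** Informally, our results are the following.

**Theorem 1 (Failure of strong convergence, see Theorem 4).** *Let $m\ge4$, $\alpha<1$, $q<2$ and $V=0$. Fix $T>0$ and a $C^{1,\alpha}\cap W^{2,q}$ neighborhood of the sphere $S^m$. There is $c>0$ such that, for every $N$, the neighborhood contains a smooth convex hypersurface on which every function of $\Delta W_0,\dots,\Delta W_{N-1}$ has $L^2$ distance at least $c$ from $X_T$. It also contains a convex hypersurface on which (1) has no strong solution. For $m=2,3$, the same holds with $\alpha<\sqrt m-1$ and $q=1$.*

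**Theorem 2 (Convergence at the endpoints, see Theorems 12 and 13).** *GEM has strong order $1/2$ under a lower bound on the reach, with no assumption on $\nabla\mathrm{II}$. For stationary Brownian motion on convex hypersurfaces with $\mathrm{II}$ bounded in $L^2$, its mean square error is $O(1/\log(1/h))$, uniformly.*

**Technical overview.** We add to the sphere many families of parallel, slightly rounded creases. Each family has its own width and direction, and the surface stays convex. When two nearby solutions lie on opposite sides of a crease, the normal component of $W$ changes their separation. This effect has rank one at each instant, and a single family tends to merge the solutions. We tune the scales so that the solutions cross creases of all relevant directions before their separation changes appreciably. The averaged effect then drives them apart, in a time that stays bounded as their initial distance tends to zero.

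**Contributions.**

1. We identify $C^{1,1}$ and $W^{2,2}$ as the thresholds, in the Hölder and Sobolev scales, for uniform strong convergence of (2) on convex hypersurfaces of dimension at least four.
2. We show that, in every dimension $m\ge2$, Brownian motion on the boundary of a convex body need not be a function of the ambient noise that drives it.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 contains the construction and the lower bound, and Section 5 contains the upper bounds. Section 6 concludes. The remaining proofs are in the appendices.

## 2 Related Works

**Strong convergence on embedded manifolds.** Wang and Solo (2025) studied a scheme of type (2) on level sets, and Zhan and Sugiyama (2026) obtained order $1/2$ on general submanifolds. The latter realize the tangent Gaussian as $P(X^h_k)\Delta W_k$ in their proof. Our lower bound concerns this problem, namely approximating the solution of (1) from $W$. It does not restrict convergence in law, or intrinsic couplings such as that of Cheng et al. (2022).

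**Lower bounds for numerical schemes.** Arbitrarily slow convergence for Euclidean SDEs with smooth coefficients was found by Hairer et al. (2015) and Jentzen et al. (2016). Mazzonetto and Salimova (2026) proved a logarithmic lower bound for the Euler scheme with a discontinuous scalar diffusion coefficient. Our comparison of solutions driven by nearly equal noises follows the noise sensitivity viewpoint of Tsirelson (2004). It is also related to the coupling of noise method of Müller-Gronbach and Yaroslavtseva (2023).

**Equations without strong solutions.** Examples include scalar equations with Hölder diffusion (Barlow, 1982), obliquely reflected Brownian motion (Bass and Burdzy, 2024), and singular SDEs (Hess-Childs and Rowan, 2026; Luo and Zhao, 2026). In contrast, normally reflected Brownian motion *inside* any convex body is a strong solution (Tanaka, 1979).

The closest mechanism is the splitting of trajectories in the Kraichnan model (Gawędzki and Vergassola, 2000; Le Jan and Raimond, 2002). Isotropic gradient noise with squared increments of order $r^\xi$ splits trajectories when $\xi^2<m$. We take this criterion from those works. Their noise is infinite-dimensional and homogeneous, so the distance between two particles is itself a diffusion. Equation (1) has only $m+1$ noises, and its coefficient is prescribed by a convex hypersurface. Our task is to recover their mechanism by averaging under these constraints.

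## 3 Preliminaries

**Convex hypersurfaces.** We call $\mathcal M\subset\mathbb R^{m+1}$ *standard* if it bounds a convex body lying between the centered balls of radii $1/2$ and $2$. Such hypersurfaces are uniformly bi-Lipschitz to $S^m$. Let $\nu$ be the outer normal, so that $P=I-\nu\nu^T$. If $\mathcal M$ is smooth and $V=0$, then (1) reads

$$dX_t=P(X_t)\,dW_t-\tfrac12(H\nu)(X_t)\,dt,\tag{3}$$

where $H\ge0$ is the sum of the principal curvatures.

**Heat kernel bounds.** A smooth standard hypersurface has $\mathrm{Ric}\ge0$. By Li and Yau (1986), the transition density of (3) satisfies

$$\mathsf p_t(y,y')+\sqrt t\,|\nabla_{y'}\mathsf p_t(y,y')|\le Ct^{-m/2}e^{-d_{\mathcal M}(y,y')^2/(C_1t)},\qquad 0<t\le1,\tag{4}$$

$$c(t_0)\le \mathsf p_t\le C(t_0),\qquad t\ge t_0>0.\tag{5}$$

The Gaussian bound and the strong Markov property give

$$\mathbb P\Big(\sup_{t'\le t}|X_{t'}-X_0|\ge r\Big)\le Ce^{-r^2/(Ct)}.\tag{6}$$

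All these constants are positive and depend on $\mathcal M$ only through $m$.

**Minimal error.** Write $\Delta W=(\Delta W_k)_{k<N}$. For the solution of (3) started at $o\in\mathcal M$, set

$$\mathrm{err}_N(\mathcal M,o)=\inf_{\mathcal A\text{ measurable}}\|X_T-\mathcal A(\Delta W)\|_{L^2}.$$

This is a lower bound for the error of GEM.

**Nonsmooth hypersurfaces.** On a compact $C^{1,\alpha}$ hypersurface, Brownian motion is the diffusion with Dirichlet form $\frac12\int|\nabla\varphi|^2d\mathrm{vol}$ and continuous transition density.

**Definition 3.** A *solution* of (1) with $V=0$ on such a hypersurface is a pair $(X,W)$ of continuous processes, adapted to a filtration $(\mathcal F_t)$, such that:

- $W$ is an $(\mathcal F_t)$-Brownian motion in $\mathbb R^{m+1}$;
- $X$ is $(\mathcal F_t)$-Markov with the transition function of Brownian motion on $\mathcal M$;
- $X-\int P(X)\,dW$ has locally finite variation.

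It is *strong* if $X$ is adapted to the completed filtration of $W$.

For smooth $\mathcal M$, this is equivalent to (3), by uniqueness of the semimartingale decomposition.

## 4 Failure of Strong Convergence

Throughout this section, $V=0$ and $m\ge 2$. Let $B_r$ be the centered open ball in $\mathbb R^m$, and let $u_\circ(x)=-\sqrt{1-|x|^2}$. If $u-u_\circ$ is compactly supported in $B_{1/2}$, we write $\mathcal M[u]$ for the unit sphere with the graph of $u_\circ$ replaced by the graph of $u$.

### 4.1 Main Results

**Assumption 1.** Either $m\ge4$, $0<\alpha<1$ and $1\le q<2$; or $m\in\{2,3\}$, $0<\alpha<\sqrt m-1$ and $q=1$.

**Theorem 4.** *Let Assumption 1 hold and let $0<\varepsilon<1/2$. There are smooth standard hypersurfaces $\mathcal M_J=\mathcal M[u_J]$, with principal curvatures at least $1-\varepsilon$, such that*

$$\|u_J-u_\circ\|_{C^{1,\alpha}}+\|u_J-u_\circ\|_{W^{2,q}}\le\varepsilon$$

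*and $u_J\to u_\infty$ in both norms. For every $T>0$, there is $c>0$ with the following properties.*

*(i) For every $N$ and all sufficiently large $J$,*
$$\inf_{o\in\mathcal M_J}\mathrm{err}_N(\mathcal M_J,o)\ge c.$$

*(ii) On the convex hypersurface $\mathcal M_\infty=\mathcal M[u_\infty]$, equation (1) has a solution from every starting point. The law of $(X,W)$ is unique, and*
$$\big\|X_T-\mathbb E[X_T\mid W_t,\,t\le T]\big\|_{L^2}\ge c.$$
*In particular, there is no strong solution.*

**Remark 5.** The constant $c$ does not depend on $N$. Each $\mathcal M_J$ is compact, so GEM has order $1/2$ on it, and $\mathrm{Ric}\ge(m-1)(1-\varepsilon)^2$ for all $J$. Part (i) rules out every error bound that tends to zero with $h$ and depends on the manifold only through lower curvature bounds and the two norms above.

### 4.2 Ideas for Proving Theorem 4

Consider two nearby solutions on a nearly horizontal graph, with horizontal coordinates $x$ and $x'$. To leading order, their difference receives the noise $(\nabla u(x)-\nabla u(x'))\,dW^{m+1}$. The proof has three steps.

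1. **Construction.** We choose $u$ so that the spatial average of the covariance of this noise is of order $|x-x'|^\xi$, and so that it makes $|x-x'|^{2-\xi}$ grow.
2. **Separation.** Harmonic coordinates remove the drift in (3), which is not bounded uniformly in $J$. Convexity controls the resulting error through Bochner's formula. We then show that arbitrarily well correlated noises produce solutions a fixed distance apart.
3. **Stability.** For fixed $N$, the best approximation of $X_T$ is stable under small changes of the noise, uniformly in $J$. It therefore cannot be close to $X_T$.

### 4.3 Construction of the Hypersurfaces

Choose $\gamma$ and $\xi$ with

$$\alpha<\gamma<1,\qquad 1+\gamma<\xi<\min\{2,\sqrt m,4\gamma\},\qquad q(1-\gamma)<\xi-2\gamma.\tag{7}$$

For $m\ge4$, take $\gamma>\max\{\alpha,1/2\}$ and $\xi$ close to $2$. For $m=2,3$, take $\gamma$ slightly below $\sqrt m-1$ and $\xi\in(1+\gamma,\sqrt m)$. Put

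$$s=2-\xi,\qquad\beta=1+2\gamma-\xi.$$

Then $0<s/2<\beta<\gamma$. The inequality $\beta<\gamma$ will give convexity, and $\beta>s/2$ will give averaging.

Fix a probability density $\psi\in C_c^\infty(0,1)$ with distribution function $\Psi$, and set

$$F(t)=\int_{\mathbb R}(\Psi(y)-\Psi(y-t))^2\,dy.$$

The function $F$ is even and continuous, and $0<F(t)\le C\min\{t^2,|t|\}$ for $t\neq0$. The next lemma selects the widths and directions of the creases; see Appendix A for the proof.

**Lemma 6.** *There are $K\in\mathbb N$, $c_0>0$ and unit vectors $(e_j)_{j\in\mathbb Z}$ in $\mathbb R^m$ such that, with $w_j=e^{-j/K}$:*

*(i) $\inf_j|\sin\angle(e_j,e_{j+d})|>0$ for each integer $d\ge1$;*

*(ii) for all $z\ne0$,*
$$\sum_{j\in\mathbb Z}w_j^\xi\,F\Big(\frac{e_j\cdot z}{w_j}\Big)\Big(1-\xi\frac{(e_j\cdot z)^2}{|z|^2}\Big)\ge c_0|z|^\xi.$$

For $j\ge1$, the creases of level $j$ have width $w_j$, spacing $\ell_j=w_j^\beta$ and change of slope $\theta_j=w_j^\gamma$. Note that $\theta_j^2w_j/\ell_j=w_j^\xi$. Let $g_j$ be the smooth $\ell_j$-periodic function of mean zero with

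$$g_j''(t)=\theta_j\big(w_j^{-1}\psi(t/w_j)-\ell_j^{-1}\big),\qquad 0\le t\le\ell_j.$$

Fix $\chi\in C_c^\infty(B_{1/2};[0,1])$ with $\chi=1$ on $B_{1/4}$. For $j_0\le J\le\infty$, define

$$u_J(x)=u_\circ(x)+\chi(x)\sum_{j=j_0}^Jg_j(e_j\cdot x).\tag{8}$$

We have $|g_j|,|g_j'|\le\theta_j$ and $-\theta_j/\ell_j\le g_j''\le C\theta_j/w_j$. Hence the $j$th summand $\varphi_j=\chi\, g_j(e_j\cdot x)$ satisfies

$$\|\varphi_j\|_{C^{1,\alpha}}\le Cw_j^{\gamma-\alpha},\qquad D^2\varphi_j\ge-Cw_j^{\gamma-\beta}I,$$

$$\|\varphi_j\|_{W^{2,q}}\le Cw_j^{\gamma-\beta}+Cw_j^{\gamma-1+(\xi-2\gamma)/q}.$$

All the exponents are positive by (7). Thus the geometric assertions of Theorem 4 hold whenever $j_0$ is large enough. We fix $j_0$ in Lemma 8.

### 4.4 Separation of Solutions

Let $J<\infty$ and $u=u_J$. Denote by $U_r$ the graph of $u$ over $B_r$, which we identify with $B_r$. The following lemma is proved in Appendix C.

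**Lemma 7.** *For each $\delta\in(0,1/10)$, there is $\eta\in(0,1/16)$ with the following property. For all large $j_0$ and all finite $J$, there is a smooth map $f\colon U_{4\eta}\to\mathbb R^m$ with $\Delta_{\mathcal M_J}f=0$ and*

$$|\nabla u|\le\delta,\qquad\|Df-I\|_{\mathrm{op}}\le\delta,\qquad[Df]_{C^\alpha}\le C_\eta\qquad\text{on }B_{4\eta}.$$

For $a\in(0,1)$, let $W,W'$ be Brownian motions in a common filtration with $d[W,W']_t=(1-a^\xi)I\,dt$. Let $X,X'$ solve (3) on $\mathcal M_J$, driven by $W,W'$ respectively. While both lie in $U_{4\eta}$, put

$$\zeta_t=f(X_t)-f(X'_t),\qquad R_t=(|\zeta_t|^2+a^2)^{1/2}.$$

The key estimate says that $R_t^s$ grows at a rate bounded below, at every small scale.

**Lemma 8.** *One can fix $\delta$, $\eta$, an arbitrarily large $j_0$, and constants $L,c_1,r_0>0$ so that the following holds. Suppose that $w_J\le a/L$, that $X_0,X_0'\in U_\eta$, and that $R:=R_0\le r_0$. Let $\tau=\delta^3R^s$ and*

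$$S=\tau\wedge\inf\{t:\ |\zeta_t-\zeta_0|\ge\delta R,\ \text{ or }X_t\notin U_{2\eta},\ \text{ or }X_t'\notin U_{2\eta}\}.$$

*Then $\mathbb E R_S^s\ge R^s+c_1\tau$.*

Iterating this estimate gives separation to a fixed distance. Both results are proved in Appendix D.

**Proposition 9.** *For every $T>0$, there are $c_T,a_0>0$ such that $\|X_T-X_T'\|_{L^2}\ge c_T$ for all starting points, whenever $0<a\le a_0$ and $w_J\le a/L$.*

### 4.5 Proof of Theorem 4

We need two more lemmas, proved in Appendices E and F.

**Lemma 10.** *Fix $T$ and $N$. Let $\Xi_{J,o}(y)=\mathbb E[X_T\mid\Delta W=y]$, where $X$ solves (3) on $\mathcal M_J$ from $o$. The family $\{\Xi_{J,o}:J<\infty,\ o\in\mathcal M_J\}$ is relatively compact in $L^2$ of the law of $\Delta W$.*

**Lemma 11.** *For every $o\in\mathcal M_\infty$, there is a solution $(X,W)$ started at $o$, and its law is unique. If $X^J$ solves (3) on $\mathcal M_J$ from $o_J\to o$, then $(X^J,W)\to(X,W)$ in law.*

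*Proof of Theorem 4.* (i) The linear map $\Xi\mapsto\Xi(\Delta W)-\Xi(\Delta W')$ has norm at most $2$ on $L^2$. As $a\to0$, it tends to zero on each bounded continuous function. It therefore tends to zero uniformly on compact subsets of $L^2$. By Lemma 10, we can choose $a\le a_0$, depending on $N$, such that

$$\|\Xi_{J,o}(\Delta W)-\Xi_{J,o}(\Delta W')\|_{L^2}\le c_T/2\qquad\text{for all }J,o.$$

Start $X$ and $X'$ at $o$. If $w_J\le a/L$, Proposition 9 and the triangle inequality give

$$c_T\le\|X_T-X_T'\|_{L^2}\le2\,\mathrm{err}_N(\mathcal M_J,o)+c_T/2.$$

This proves (i) with $c=c_T/4$.

(ii) Existence and uniqueness in law are given by Lemma 11. For any $N$ and any bounded continuous $\mathcal A$, that lemma and (i) yield

$$\|X_T-\mathcal A(\Delta W)\|_{L^2}=\lim_{J\to\infty}\|X^J_T-\mathcal A(\Delta W)\|_{L^2}\ge c.$$

As $N$ and $\mathcal A$ vary, the variables $\mathcal A(\Delta W)$ are dense in $L^2(\sigma(W_t,t\le T))$. This proves the bound in (ii). $\square$

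## 5 Strong Convergence at the Endpoints

We now show that Theorem 4(i) fails for $\alpha=1$ and for $q=2$. The proofs are in Appendix G.

A lower bound on the reach, or equivalently a uniform tubular neighborhood, is the quantitative form of $C^{1,1}$ regularity. No further geometric assumption is needed for order $1/2$.

**Theorem 12.** *Let $\mathcal M\subset\mathbb R^n$ be a smooth connected submanifold without boundary, closed as a subset, with reach at least $1/\kappa$. Assume $|V|,\|\nabla V\|_{\mathrm{op}}\le\kappa$. For $1\le p<\infty$, there is $C=C(n,p,\kappa)$ such that, for $h\le1$,*

$$\mathbb E\max_{k\le N}|X^h_k-X_{t_k}|^p\le Ce^{CT}h^{p/2}.$$

This removes the assumption on $\nabla\mathrm{II}$ from the theorem of Zhan and Sugiyama (2026), and replaces their factor $\exp(T^p)$ by $e^{CT}$. The Itô drift need not be Lipschitz, because it is normal and short chords are nearly tangent. The same observation underlies the theory of reflected SDEs (Lions and Sznitman, 1984).

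Combining it with the logarithmic functional of Crippa and De Lellis (2008), used for SDEs by Champagnat and Jabin (2018), gives the Sobolev endpoint.

**Theorem 13.** *Let $\mathcal M$ be a smooth standard hypersurface with $\int|\mathrm{II}|^2d\mathrm{vol}\le\kappa^2$. Let $V=0$, and let $X_0$ be uniformly distributed and independent of $W$. Then, for $h\le1/2$,*

$$\mathbb E|X_N^h-X_T|^2\le\frac{C(m,\kappa)\,T}{\log(1/h)}.$$

Theorem 4(i) is uniform in the starting point, so it also applies to a uniformly distributed start. Hence $q=2$ is the exact threshold when $m\ge4$.

## 6 Conclusion

The strong convergence theorem for GEM with projected noise extends from three bounded derivatives of the embedding to two. In dimension at least four, it extends to no Hölder class below $C^{1,1}$, at any rate and for any scheme using the increments. This remains so for convex hypersurfaces arbitrarily close to the sphere. The obstruction lies in the equation itself, since the ambient noise can cease to determine the path.

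**Limitations and Future Works.** (i) For $m=2,3$, we do not decide the range $\sqrt m-1\le\alpha<1$, or the exact Sobolev threshold. (ii) We do not know whether the logarithmic rate in Theorem 13 is optimal. (iii) Our examples have no uniform upper bound on their sectional curvature, so they do not address two-sided intrinsic curvature assumptions.

## Appendix A. Proof of Lemma 6

Let $\phi(t)=|t|^\xi(1-\xi t^2)$. Let $e$ be uniform on $S^{m-1}$, and let $|y|=1$. Writing a standard Gaussian vector in polar coordinates gives $\mathbb E|e\cdot y|^{\xi+2}=\frac{1+\xi}{m+\xi}\mathbb E|e\cdot y|^\xi$. Thus

$$\mathbb E\,\phi(e\cdot y)=\frac{m-\xi^2}{m+\xi}\,\mathbb E|e\cdot y|^\xi>0.$$

Approximating the uniform measure by an empirical measure, we find unit vectors $\bar e_1,\dots,\bar e_D$ with $\min_{|y|=1}\sum_i\phi(\bar e_i\cdot y)>0$. Extend them $D$-periodically to $j\in\mathbb Z$.

For $|t|\le1$ and $\lambda\in\mathbb R$, put $\Theta(t,\lambda)=e^{-\xi\lambda}F(te^\lambda)(1-\xi t^2)$. This function is continuous. Since $1<\xi<2$, it decays exponentially in $|\lambda|$, uniformly in $t$. Moreover,

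$$\int_{\mathbb R}\Theta(t,\lambda)\,d\lambda=c_F\,\phi(t),\qquad c_F=\int_0^\infty F(v)v^{-1-\xi}dv>0.$$

For $z=ry$, the sum in (ii), formed with the $\bar e_j$ and divided by $r^\xi$, equals

$$\sum_{i=1}^D\ \sum_{j\equiv i\ (\mathrm{mod}\ D)}\Theta(\bar e_i\cdot y,\ j/K+\log r).$$

Multiplied by $D/K$, each inner sum is a Riemann sum of mesh $D/K$. It converges to $c_F\phi(\bar e_i\cdot y)$ as $K\to\infty$, uniformly in $y$ and $r$. Fix $K$ so large that (ii) holds for the $\bar e_j$ with some constant $2c_0>0$.

By the continuity and decay of $\Theta$, there is $\delta_0>0$ such that (ii) holds with constant $c_0$ whenever $|e_j-\bar e_j|\le\delta_0$ for all $j$. Choose such $e_j$ in the order $j=0,1,-1,2,\dots$, keeping $e_j$ at distance at least $\delta_12^{-|i-j|}$ from $\pm e_i$ for each $i$ already treated. The excluded caps have total measure at most $C\delta_1$, so this is possible for small $\delta_1$. This gives (i). $\square$

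## Appendix B. Occupation Estimates

**Conventions.** In Appendices B–D, $C$ may depend on $m$, the exponents, $\psi$ and the objects of Lemma 6. It does not depend on $\delta,\eta,L,j_0,J$ or $a$. We take $L\ge2$ and $\tau=\delta^3R^s$. The symbols $o(\cdot)$, $O(\cdot)$ and $\asymp$ refer to $R\to0$ with $\delta,\eta,L$ fixed, and are uniform in all other parameters.

Let $G_t(x)=t^{-m/2}e^{-|x|^2/(C_1t)}$. For a function $\varphi$ on $\mathbb R^m$, define the translation invariant seminorm

$$\|\varphi\|_\tau^2=\sup_{y\in\mathbb R^m}\frac1\tau\int_0^\tau\!\!\int G_t(x-y)|\varphi(x)|^2\,dx\,dt.$$

Write $x_t$ for the horizontal coordinate of $X_t$, and interpret $\varphi(x_t)$ as zero when $X_t\notin U_{2\eta}$. By (4), for every starting point,

$$\mathbb E\int_0^\tau|\varphi(x_t)|^2dt\le C\tau\|\varphi\|_\tau^2.\tag{9}$$

### B.1 Oscillation of the Slope

Set

$$\omega_{j,r}(x)=\int_{|t-e_j\cdot x|\le r}|g_j''(t)|\,dt,\qquad\Omega_r=r+\sum_{j\ge j_0}\omega_{j,r}.$$

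By (8), the total variation of $\nabla u$ along any segment in $\overline B(x,r)\subset B_{1/4}$ is at most $C\Omega_r(x)$. Let

$$\mathcal J=\{j:R/L\le w_j\le LR\}.$$

**Lemma B.1.** *There is $b>0$, depending only on the exponents, such that for fixed $\lambda\in(0,2]$,*

$$\|\Omega_{\lambda R}\|_\tau\le(C\lambda^{\xi/2}+o(1))R^{\xi/2},\qquad\sum_{j\ge j_0,\ j\notin\mathcal J}\|\omega_{j,2R}\|_\tau\le(CL^{-b}+o(1))R^{\xi/2}.$$

*Proof.* Let $E_{j,r}=\{x:\mathrm{dist}(e_j\cdot x,\ell_j\mathbb Z)\le r+w_j\}$. Treating $r\ge\ell_j$ and $r<\ell_j$ separately, we get

$$\omega_{j,r}\le Cr\theta_j/\ell_j+C\theta_j\min\{1,r/w_j\}\mathbf 1_{E_{j,r}}.$$

Summing a one-dimensional Gaussian over the periods gives

$$\int_{E_{j,r}}G_t(x-y)\,dx\le C\Big(\frac{r+w_j}{\ell_j}+\min\Big\{1,\frac{r+w_j}{\sqrt t}\Big\}\Big).\tag{10}$$

Since $2\gamma<\xi<\min\{2,4\gamma\}$, we can choose $\mu$ with

$$0<2-4\gamma/\xi<\mu<\min\{1,2-2\gamma\}.$$

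Use $\min\{1,v\}\le v^\mu$ in (10) and average over $t$. Since $\theta_j^2/\ell_j=w_j^{\xi-1}$, we obtain

$$\|\omega_{j,r}\|_\tau\le Crw_j^{\gamma-\beta}+C\Big(r^{\xi/2}+r^{\gamma+\mu/2}\tau^{-\mu/4}\Big)\min\Big\{\frac{w_j}r,\frac r{w_j}\Big\}^b,$$

where $2b=\min\{\xi-1,\ 2-\xi,\ 2\gamma,\ 2-2\gamma-\mu\}$.

Take $r=\lambda R$. Then $r=o(R^{\xi/2})$. Also $r^{\gamma+\mu/2}\tau^{-\mu/4}\asymp R^{\gamma+\mu\xi/4}=o(R^{\xi/2})$, by the choice of $\mu$. Summing the geometric series in $j$ proves both claims. $\square$

### B.2 Averaging

For $|z|\le R$, put

$$v(x)=\sum_{j\in\mathcal J}\big(g_j'(e_j\cdot x)-g_j'(e_j\cdot(x-z))\big)e_j.$$

**Lemma B.2.** *If $X_0\in U_\eta$, then*

$$\frac1\tau\,\mathbb E\int_0^\tau(vv^T)(x_t)\,dt=\sum_{j\in\mathcal J}w_j^\xi F\Big(\frac{e_j\cdot z}{w_j}\Big)e_je_j^T+o(R^\xi).$$

*Proof.* The set $\mathcal J$ consists of $O(1)$ consecutive integers. For $j\in\mathcal J$, we have $w_j\asymp R$, $\theta_j\asymp R^\gamma$ and $\ell_j\asymp\ell:=R^\beta$. Since $s/2<\beta<1$,

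$$R=o(\ell),\qquad\ell=o(\sqrt\tau),\qquad R^{2\gamma}\cdot R/\ell=R^\xi.$$

When $|e_j\cdot x|\le\ell_j/2$, the $j$th coefficient of $v$ equals

$$\theta_j\Big(\Psi\Big(\frac{e_j\cdot x}{w_j}\Big)-\Psi\Big(\frac{e_j\cdot(x-z)}{w_j}\Big)\Big)-\frac{\theta_j\,e_j\cdot z}{\ell_j}.$$

Let $v_j$ be the periodic extension of the first term. It is bounded by $\theta_j$ and supported in $E_{j,R}$. Its mean square over a period is $w_j^\xi F(e_j\cdot z/w_j)$. By (10), $\|v_j\|_\tau=O(R^{\xi/2})$. The second term is at most $R=o(R^{\xi/2})$, so we may replace $v$ by $\sum_jv_je_j$.

*Step 1. Cross terms.* Let $i\ne j$ belong to $\mathcal J$. By Lemma 6(i), the image of $G_t(x-y)\,dx$ under $x\mapsto(e_i\cdot x,e_j\cdot x)$ is bounded by $O(1)$ times a product of Gaussian measures of variance $\asymp t$. Hence $E_{i,R}\cap E_{j,R}$ has mass

$$O\big((R/\ell+\min\{1,R/\sqrt t\})^2\big).$$

The time average of this is $O(R^2/\ell^2+R/\sqrt\tau)=o(R/\ell)$. So $v_iv_j$ contributes $o(R^\xi)$.

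*Step 2. Diagonal terms.* Let $t_*=\ell\sqrt\tau$, so that $\ell^2=o(t_*)$ and $t_*=o(\tau)$. By (10), the times $t\le t_*$ contribute $o(R^\xi)$.

For $t\in[t_*,\tau]$, the density of $x_t$ on the event $\{X_t\in U_{2\eta}\}$ is

$$\varrho_t=\mathbf 1_{B_{2\eta}}\,\mathsf p_t(X_0,\cdot)\sqrt{1+|\nabla u|^2}.$$

For $|y|\le\ell_j$, the bound (4) and the uniform Hölder bound on $\nabla u$ give

$$|\varrho_t(x+y)-\varrho_t(x)|\le C\big(\ell_j/\sqrt t+\ell_j^\alpha+e^{-\eta^2/(Ct)}\big)G_{4t}(x-x_0)=o(1)\,G_{4t}(x-x_0).$$

The exponential term accounts for the boundary of $B_{2\eta}$. By (10), $\int G_{4t}(x-x_0)v_j^2\,dx=O(R^\xi)$. Thus translating $v_j^2$ by $y$ changes $\int\varrho_tv_j^2$ by $o(R^\xi)$.

Now average over $y\in[0,\ell_j]e_j$. Since $\int\varrho_t=1-o(1)$ by (6), we get

$$\int\varrho_tv_j^2=w_j^\xi F(e_j\cdot z/w_j)+o(R^\xi).\qquad\square$$

## Appendix C. Harmonic Coordinates

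*Proof of Lemma 7.* In graph coordinates, $\Delta_{\mathcal M}f^i=0$ reads $\mathrm{div}(\mathbb A\,Df^i)=0$, where

$$\mathbb A=\sqrt{1+|\nabla u|^2}\,(I+\nabla u\nabla u^T)^{-1}.$$

Solve this equation on $B_{4\eta}$ with boundary values $x^i$, and rescale the ball to unit size. For small $\eta$ and large $j_0$, both $\sup|\nabla u|$ and the rescaled norm $\|\mathbb A-I\|_{C^\alpha}$ are as small as we wish, uniformly in $J$.

The function $\varphi=f^i-x^i$ vanishes on the boundary and solves $\mathrm{div}(\mathbb AD\varphi)=-\mathrm{div}((\mathbb A-I)Dx^i)$. The Schauder estimate in divergence form gives $\|\varphi\|_{C^{1,\alpha}}\le C\|\mathbb A-I\|_{C^\alpha}$ on the unit ball (Gilbarg and Trudinger, 2001, Theorems 8.16, 8.33 and 8.34). Scaling back proves the lemma. $\square$

Let $\sigma(x)$ be the $m\times(m+1)$ matrix whose rows are the intrinsic gradients $\nabla f^i$, viewed as vectors in $\mathbb R^{m+1}$. On $U_{4\eta}$,

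$$df(X_t)=\sigma(X_t)\,dW_t,\qquad|\sigma\sigma^T-I|\le C\delta.\tag{11}$$

Let $\nu_*=(0,\dots,0,1)$. Let $\mathcal H=|\nabla^2f|\mathbf 1_{B_{3\eta}}$, where $\nabla^2$ is the intrinsic Hessian, and set

$$I_r(x)=\int_{|y-x|\le2r}\mathcal H(y)|x-y|^{1-m}dy.$$

**Lemma C.1.** *If $x,x'\in B_{2\eta}$ and $|x-x'|\le r\le\eta$, then*

$$\big|\sigma(x)-\sigma(x')-(\nabla u(x)-\nabla u(x'))\nu_*^T\big|\le C\delta\,\Omega_r(x)+CI_r(x)+CI_r(x').$$

*Moreover, $\|I_{2R}\|_\tau=o(R^{\xi/2})$.*

*Proof. Step 1. The pointwise bound.* For $y\in\mathbb R^m$, let $\tilde y=(y,\nabla u\cdot y)$ be the corresponding tangent vector. By the Gauss formula, the derivative of $\nabla f^i$ along $\tilde y$ is $\nabla^2f^i(\tilde y)+\mathrm{II}(\tilde y,\nabla f^i)$.

On a graph, $\mathrm{II}(\tilde y,\tilde y')$ is $D^2u(y,y')$ times the normal component of $\nu_*$. That component is within $C\delta$ of $\nu_*$. The horizontal part of $\nabla f^i$ is within $C\delta$ of the $i$th coordinate vector. Therefore

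$$\big|D_y(\sigma-\nabla u\,\nu_*^T)\big|\le C\mathcal H|y|+C\delta\,|D^2u\,y|\qquad\text{on }B_{3\eta}.$$

Integrate this along the two segments joining $x$ and $x'$ to a point $x''\in B(x,r)$. The second term contributes at most $C\delta\Omega_r(x)$. Averaging the first term over $x''$, in polar coordinates around $x$ and around $x'$, gives at most $CI_r(x)+CI_r(x')$.

*Step 2. The Hessian.* Let $\mathsf e=\sum_i|\nabla f^i|^2$. This function is $\alpha$-Hölder, uniformly in $J$. Since $\mathrm{Ric}\ge0$, Bochner's formula gives $\Delta_{\mathcal M}\mathsf e\ge2|\nabla^2f|^2\ge0$.

Take a ball of radius $r\le\eta/4$ that meets $B_{3\eta}$. Let $\varphi$ be a cutoff equal to one on it, supported in the doubled ball, with $|\nabla\varphi|\le C/r$. Apply Caccioppoli's inequality to the nonnegative subharmonic function $\mathsf e-\min\mathsf e$ on the doubled ball. It gives $\int\varphi^2|\nabla\mathsf e|^2d\mathrm{vol}\le C_\eta r^{m-2+2\alpha}$. Hence

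$$\int\varphi^2|\nabla^2f|^2d\mathrm{vol}\le-\int\varphi\,\langle\nabla\varphi,\nabla\mathsf e\rangle\,d\mathrm{vol}\le C_\eta r^{m-2+\alpha}.$$

Covering $\mathbb R^m$ by balls of radius $\sqrt t$ with bounded overlap, we get $\int G_t(x-y)\mathcal H^2dx\le C_\eta t^{\alpha/2-1}$. So $\|\mathcal H\|_\tau^2\le C_\eta\tau^{\alpha/2-1}$. By Minkowski's inequality and translation invariance,

$$\|I_{2R}\|_\tau^2\le CR^2\|\mathcal H\|_\tau^2\le C_\eta\delta^{-3}R^\xi\tau^{\alpha/2}=o(R^\xi).\qquad\square$$

## Appendix D. Proofs for Section 4.4

### D.1 Proof of Lemma 8

Let $\delta\in(0,1/10)$, to be fixed at the end. Take $\eta$ and a large $j_0$ from Lemma 7, and set $L=\max\{2,\delta^{-1/b}\}$. Then take $r_0$ small enough to absorb the $o(\cdot)$ terms below, with $Lr_0\le w_{j_0}$, $2r_0\le\eta$ and $r_0\le\delta$.

Since $w_J\le a/L\le R/L$, every level in $\mathcal J$ occurs in (8). Put $z=\zeta_0$, and define $v$ as in Appendix B.2.

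*Step 1. Freezing the separation.* Let $t<S$. Since $\|Df-I\|_{\mathrm{op}}\le\delta$, we have

$$|x_t-x_t'|\le2R,\qquad|x_t'-(x_t-z)|\le3\delta R.$$

Compare $\nabla u(x_t')$ with $\nabla u(x_t-z)$, discard the levels outside $\mathcal J$, and apply Lemma C.1. This gives

$$|\sigma(x_t)-\sigma(x_t')-v(x_t)\nu_*^T|\le\mathcal E(x_t)+\mathcal E(x_t'),$$

where

$$\mathcal E=C\Big(\delta\Omega_{2R}+I_{2R}+\Omega_{3\delta R}(\cdot-z)+R+\sum_{j\ge j_0,\ j\notin\mathcal J}\omega_{j,2R}\Big).$$

Also $|v|\le\Omega_{2R}$. By Lemmas B.1 and C.1, and since $\xi>1$,

$$\|\mathcal E\|_\tau\le C\sqrt\delta\,R^{\xi/2},\qquad\|v\|_\tau\le CR^{\xi/2}.\tag{12}$$

*Step 2. The covariance.* By (11), $\zeta_{t\wedge S}$ is a martingale. With $\sigma=\sigma(x_t)$ and $\sigma'=\sigma(x_t')$, its covariance rate is

$$Q_t=(1-a^\xi)(\sigma-\sigma')(\sigma-\sigma')^T+a^\xi(\sigma\sigma^T+\sigma'\sigma'^T).$$

Set $\bar Q_t=(vv^T)(x_t)+2a^\xi I$. Apply (9) to both $X$ and $X'$. Using (12), Cauchy–Schwarz and $a\le R\le\delta$, we get

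$$\mathbb E\int_0^S|Q_t-\bar Q_t|\,dt\le C\sqrt\delta\,\tau R^\xi,\qquad\mathbb E\int_0^S\mathrm{tr}\,Q_t\,dt\le C\tau R^\xi=C\delta^3R^2.\tag{13}$$

By Chebyshev's inequality, $\mathbb P(|\zeta_S-z|\ge\delta R)\le C\delta$. Together with (6), this gives $\mathbb P(S<\tau)\le C\delta$. The strong Markov property at $S$ and (9) now give

$$\mathbb E\int_S^\tau|\bar Q_t|\,dt\le C\delta\,\tau R^\xi.\tag{14}$$

*Step 3. Itô's formula.* The Hessian of $\zeta\mapsto(|\zeta|^2+a^2)^{s/2}$ at $z$ is $sR^{-\xi}\Lambda$, where

$$\Lambda=I-\xi zz^T/R^2.$$

On the ball $|\zeta-z|\le\delta R$, this Hessian varies by at most $C\delta R^{-\xi}$. By (13) and (14),

$$\mathbb ER_S^s-R^s\ge\frac s2R^{-\xi}\,\mathbb E\int_0^\tau\mathrm{tr}(\Lambda\bar Q_t)\,dt-C\sqrt\delta\,\tau.$$

Apply Lemma B.2. Since $F(t)\le C\min\{t^2,|t|\}$, extending its sum to all $j\in\mathbb Z$ costs at most $CL^{-2b}R^\xi\le C\delta R^\xi$. As $|z|\le R$, Lemma 6(ii) yields

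$$\frac1\tau\,\mathbb E\int_0^\tau\mathrm{tr}(\Lambda\bar Q_t)\,dt\ge c_0|z|^\xi+2(m-\xi)a^\xi-C\delta R^\xi.$$

Finally, $|z|^\xi+a^\xi\ge R^\xi$ because $\xi\le2$. Therefore

$$\mathbb ER_S^s-R^s\ge\Big(\frac s2\min\{c_0,2(m-\xi)\}-C\sqrt\delta\Big)\tau.$$

Since $C$ does not depend on $\delta$, we can fix $\delta$ so that the bracket is positive. $\square$

### D.2 Proof of Proposition 9

Let $r\le r_0$ be small, let $a\le r/2$, and put $t_r=8(2r)^s/c_1$.

*Step 1. Nearby starting points.* Suppose $X_0,X_0'\in U_{\eta/2}$. Let $S_\eta$ be the first time either process leaves $U_\eta$. By (6), $\mathbb P(S_\eta\le t_r)=o(r^2)$ as $r\to0$.

Set $S_0=0$. As long as $S_i<S_\eta$ and $R_{S_i}\le r$, apply Lemma 8 from time $S_i$ to define $S_{i+1}\le S_i+\tau_i$, where $\tau_i=\delta^3R_{S_i}^s$. Each step ends with $R_{S_{i+1}}\le2r$. Summing the inequalities of Lemma 8 over the steps taken gives

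$$c_1\,\mathbb E\sum_i\tau_i\le(2r)^s.$$

Since $\tau_i\ge\delta^3a^s$, the procedure terminates almost surely, at a time $S_*$ with $\mathbb ES_*\le t_r/8$.

For small $r$, the event $\{S_*\le t_r<S_\eta\}$ thus has probability at least $3/4$. On this event $R_{S_*}>r$, so $|\zeta_{S_*}|^2\ge r^2/2$. Since $|\zeta_{t\wedge S_\eta}|^2$ is a submartingale bounded by $1$, we get $\mathbb E|\zeta_{t_r\wedge S_\eta}|^2\ge3r^2/8$. Also $|\zeta_t|\le2|X_t-X_t'|$ before $S_\eta$. For small $r$, it follows that

$$\mathbb E|X_{t_r}-X'_{t_r}|^2\ge r^2/16.\tag{15}$$

*Step 2. Arbitrary starting points.* If $X_0\in U_{\eta/4}$ and $X_0'\notin U_{\eta/2}$, then $|X_0-X_0'|\ge\eta/4$. In this case (15) follows from (6) for small $r$. So (15) holds whenever $X_0\in U_{\eta/4}$.

Fix such an $r$ with $t_r\le T/2$, and let $a_0=r/2$. By (5), $\mathbb P(X_{T-t_r}\in U_{\eta/4})$ is bounded below, uniformly in $J$ and in the starting point. The Markov property of $(X,X')$ at time $T-t_r$ completes the proof. $\square$

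## Appendix E. Proof of Lemma 10

We split off the redundant noise, as in Elworthy and Yor (1993). Let $B^\perp$ be a real Brownian motion independent of $W$. Then

$$\tilde W=\int P(X)\,dW+\int\nu(X)\,dB^\perp$$

is a Brownian motion, and $X$ solves (3) driven by $\tilde W$. So $(X,\tilde W)$ has the law of $(X,W)$. By (3), the first integral is a function of $X$. Hence, given $X$, the vector $\Delta W$ is Gaussian with a block diagonal covariance $\Gamma$, whose blocks are

$$\Gamma_k=\int_{t_k}^{t_{k+1}}(\nu\nu^T)(X_t)\,dt.$$

*Step 1. Uniform nondegeneracy.* By the Cauchy–Binet formula,

$$\det\Gamma_k=\int_{t_k<s_0<\dots<s_m<t_{k+1}}\det\big(\nu(X_{s_0}),\dots,\nu(X_{s_m})\big)^2\,ds_0\cdots ds_m.$$

Restrict the integral to a fixed box $\mathcal B$ on which the times $t_k,s_0,\dots,s_m$ are uniformly separated. The Gauss map of $\mathcal M_J$ is a diffeomorphism with Jacobian at least $2^{-m}$. By (5), the $m+1$ normals have a joint density on $(S^m)^{m+1}$ that is bounded uniformly in $J$, $o$ and the times in $\mathcal B$.

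Their determinant therefore has modulus at most $\lambda$ with probability at most $\epsilon(\lambda)$, where $\epsilon(\lambda)\to0$ as $\lambda\to0$. By Markov's inequality, $\det\Gamma_k\ge\lambda^2|\mathcal B|/2$ with probability at least $1-2\epsilon(\lambda)$. Since $\mathrm{tr}\,\Gamma_k=h$, the laws of $\|\Gamma^{-1}\|$ are tight, uniformly in $J$ and $o$.

*Step 2. Compactness.* Let $\varrho$ be the density of $\Delta W$, and let $\varrho_X$ be its conditional density given $X$. Then $\Xi_{J,o}\,\varrho=\mathbb E[X_T\varrho_X]$. Hence

$$\|(\Xi_{J,o}\varrho)(\cdot+y)-\Xi_{J,o}\varrho\|_{L^1}\le C\,\mathbb E\min\{1,|y|\,\|\Gamma^{-1}\|^{1/2}\}.$$

By Step 1, the right side tends to zero as $y\to0$, uniformly in $J$ and $o$. Since $|\Xi_{J,o}|\le2$, the Kolmogorov–Riesz theorem gives relative compactness in $L^1(\varrho)$. Boundedness then gives it in $L^2(\varrho)$. $\square$

## Appendix F. Proof of Lemma 11

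*Step 1. Existence.* Identify $\mathcal M_J$ with $\mathcal M_\infty$ by moving vertically. The Dirichlet forms, and likewise the volume measures, agree up to factors tending to one. So the resolvents and semigroups converge strongly in $L^2$. By (4), the heat kernels are equicontinuous at each $t>0$, and hence converge uniformly.

By (6), the laws of $(X^J,W)$ are tight. In any limit, $W$ is a Brownian motion and $X$ is Markov with the required transition function, both in their joint filtration. The normals converge uniformly, so the stochastic integrals $\int P(X^J)\,dW$ converge jointly to $\int P(X)\,dW$ (Kurtz and Protter, 1991).

Apply Itô's formula to $|X^J|^2$. Since $\langle y,\nu(y)\rangle\ge1/2$ on a standard hypersurface,

$$\mathbb E\int_0^T\tfrac12H(X^J_t)\,dt\le mT+4.$$

This bounds the expected total variation of the drift in (3). Total variation is lower semicontinuous, so the limit is a solution.

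*Step 2. Uniqueness in law.* Let $(X,W)$ be any solution. Then $B^\perp=\int\nu(X)\cdot dW$ is a real Brownian motion, and

$$W=\int P(X)\,dW+\int\nu(X)\,dB^\perp.$$

By Stricker's theorem, $X$ is a semimartingale in its own filtration. By the Markov property, martingales of that filtration are $(\mathcal F_t)$-martingales. Thus $\int P(X)\,dW$ is the martingale part of $X$ in its own filtration. It is therefore a functional of $X$ determined by the law of $X$. It remains to show that $B^\perp$ is independent of $X$.

Let $\frac12\Delta\varphi=-\lambda\varphi$ on $\mathcal M_\infty$. By Schauder theory, $\varphi\in C^1$. The chain rule for covariations needs only $C^1$ regularity, and gives

$$d[\varphi(X),B^\perp]=\langle\nabla\varphi,P\nu\rangle(X)\,dt=0.$$

So the product of the martingales $e^{\lambda t}\varphi(X_t)$ and $e^{iyB^\perp_t+y^2t/2}$ is a martingale for every $y\in\mathbb R$. The eigenfunctions span $L^2$, and the transition densities are bounded. Hence, given $\mathcal F_{t'}$ with $t'<t$, the variables $X_t$ and $B_t^\perp-B_{t'}^\perp$ are independent and have their prescribed laws. It follows that $X$ and $B^\perp$ are independent.

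Uniqueness also shows that the whole sequence in Step 1 converges. $\square$

## Appendix G. Proofs for Section 5

Let $A=\frac12\mathrm{tr}\,\mathrm{II}$ be the Itô correction in (1); it is a normal vector. From a point $x$, one step of the exact solution equals $x+hV(x)+P(x)\Delta W+\rho$, where $\Delta W$ now denotes a single increment and

$$\rho=\int_0^h(P(X_t)-P(x))\,dW_t+\int_0^h\big(V(X_t)-V(x)+A(X_t)\big)dt.$$

One step of GEM has the same form, with remainder

$$\rho'=\int_0^1(1-t)\,\mathrm{II}(\dot{\mathsf c}_t,\dot{\mathsf c}_t)\,dt,\qquad\mathsf c_t=\exp_x(tv),\quad v=hV(x)+P(x)\Delta W.$$

For a normal vector $\mathsf n$ at $y$, we have

$$P(x)\mathsf n=(P(x)-P(y))\mathsf n.\tag{16}$$

Let $Z_k=X_{t_k}-X_k^h$, and write $\mathbb E_k$ for conditional expectation at time $t_k$. Then

$$D_k:=Z_{k+1}-Z_k=(P(X_{t_k})-P(X^h_k))\Delta W_k+h(V(X_{t_k})-V(X^h_k))+\rho_k-\rho_k'.\tag{17}$$

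### G.1 Proof of Theorem 12

We use three consequences of the reach bound (Federer, 1959, Theorem 4.18; Niyogi et al., 2008, Section 6):

- $\|\mathrm{II}\|_{\mathrm{op}}\le\kappa$;
- $|(I-P(x))(y-x)|\le\kappa|x-y|^2/2$ for all $x,y\in\mathcal M$;
- $d_{\mathcal M}(x,y)\le2|x-y|$ when $|x-y|\le1/(2\kappa)$.

Thus $P$ and $V$ are Lipschitz for the Euclidean distance. The Itô coefficients are bounded, so $X$ does not explode. By (16), for every finite $r\ge2$,

$$\|\rho\|_{L^r}+\|\rho'\|_{L^r}\le Ch,\qquad|P(x)\mathbb E\rho|+|P(x)\mathbb E\rho'|\le Ch^{3/2}.$$

Put $Y_k=|Z_k|^2+h$. In (17), split each remainder into its tangent and normal parts at its own base point. The second fact above gives

$$|\langle Z_k,\mathbb E_kD_k\rangle|\le Ch|Z_k|^2+Ch^{3/2}|Z_k|\le ChY_k.$$

Also $(\mathbb E_k|D_k|^r)^{1/r}\le C\sqrt{hY_k}$ for every finite $r\ge 2$. Since $Y_{k+1}-Y_k=2\langle Z_k,D_k\rangle+|D_k|^2$, we obtain

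$$|\mathbb E_k(Y_{k+1}-Y_k)|\le ChY_k,\qquad(\mathbb E_k|Y_{k+1}-Y_k|^r)^{1/r}\le C\sqrt h\,Y_k.$$

Let $y_k=\|\max_{i\le k}Y_i\|_{L^r}$. The Burkholder and Minkowski inequalities give

$$y_k\le y_0+Ch\sum_{i<k}y_i+C\Big(h\sum_{i<k}y_i^2\Big)^{1/2}.$$

For $t_k\le2$, squaring and applying Grönwall's inequality yields $y_k\le Cy_0$. Repeat this on successive time intervals of length between $1$ and $2$. Since $Y_0=h$, we get $y_N\le Ce^{CT}h$. Taking $r=\max\{2,p/2\}$ proves the theorem. $\square$

### G.2 Proof of Theorem 13

Let $\mathsf k$ be a large constant multiple of the Hardy–Littlewood maximal function of $|\mathrm{II}|$. Since $\mathcal M$ is uniformly bi-Lipschitz to the sphere, $\|\mathsf k\|_{L^2}\le C$. The pointwise Sobolev inequality (Hajłasz, 1996) gives

$$|\nu(x)-\nu(y)|\le|x-y|(\mathsf k(x)+\mathsf k(y)).$$

By convexity,

$$0\le\langle x-y,\nu(x)\rangle\le\langle x-y,\nu(x)-\nu(y)\rangle\le|x-y|^2(\mathsf k(x)+\mathsf k(y)).\tag{18}$$

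*Step 1. Remainders.* Each $X_t$ is uniformly distributed. By Liouville's theorem, the geodesic flow preserves the law of a uniform point with an isotropic Gaussian tangent vector. So, inductively, every $X^h_k$ is uniform, and within each step $\mathsf c_t$ is uniform and independent of $|v|$.

The spectral theorem gives

$$\mathbb E|P(X_t)-P(X_0)|^2\le Ct\int|\mathrm{II}|^2d\mathrm{vol}\le Ct.$$

By (16), $|P(x)\rho'|\le C|v|^3\big(\int_0^1|\mathrm{II}|(\mathsf c_t)\,dt\big)^2$. With Cauchy–Schwarz and (16), these facts yield

$$\mathbb E|\rho_k|^2+\mathbb E|\rho_k'|^2\le Ch^2,\qquad\mathbb E|P(X_{t_k})\mathbb E_k\rho_k|+\mathbb E|P(X_k^h)\mathbb E_k\rho'_k|\le Ch^{3/2}.$$

Moreover, $\mathbb E|D_k|^3\le Ch^{3/2}$, by (6) and because a GEM step has length $|v|$.

*Step 2. The logarithmic functional.* Let $\Phi(z)=\log(1+|z|^2/\lambda^2)$. Then

$$D\Phi(z)=\frac{2z}{\lambda^2+|z|^2},\qquad|D^2\Phi(z)|\le\frac C{\lambda^2+|z|^2},\qquad|D^3\Phi|\le\frac C{\lambda^3}.$$

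Expand $\Phi(Z_k+D_k)$ around $Z_k$, using (17), and take expectations.

- In the first-order term, the normal parts of the remainders contribute at most $Ch$, by (18). Their tangent parts contribute at most $Ch^{3/2}/\lambda$.
- The second-order term is at most $Ch\,\mathbb E(\mathsf k(X_{t_k})+\mathsf k(X_k^h))^2+Ch^2/\lambda^2$.
- The Taylor remainder is at most $Ch^{3/2}/\lambda^3$.

With $\lambda=h^{1/6}$, each of these is at most $Ch$. Hence $\mathbb E\Phi(Z_N)\le CT$. Since $|Z_N|\le4$, concavity of the logarithm gives

$$\Phi(Z_N)\ge\frac{|Z_N|^2}{16}\log\Big(1+\frac{16}{\lambda^2}\Big),$$

and the theorem follows. $\square$
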